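# Epidemic dissemination by missed calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much information can be spread by phone calls that nobody answers. In the generalized random phone call model of Mercier, Hayez and Matos, each of $n$ processes may call up to $f$ random processes per round, calls are free, and only messages are counted. We assume that calls are anonymous and never fail, and that processes know $n$, share a round counter and can count their incoming calls.

We prove that, for every $f\le n$, the optimal number of rounds needed to disseminate a $b$-bit rumor with high probability *without sending any message* is $\Theta\big((b+\ln n)/\ln(f+1)\big)$. For $f=1$ this is $\Theta(b+\ln n)$, whereas one epidemic per bit takes $\Theta(b\ln n)$ rounds. The algorithm makes the number of calls follow a chaotic orbit that spells out a codeword. If $\ln f\in\omega(\ln\ln n)$ and $b\le n$, the optimum is $(1+o(1))(\log_2 n+2b)/\log_2 f\pm O(1)$.

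For constant $f$ and $O(\ln n)$ rounds, the bit complexity of dissemination is therefore zero when $b\in O(\ln n)$, and we show that it is $(1\pm o(1))nb$ when $b\in\omega(\ln n)$. Finally, if calls fail independently with a known constant probability, then $n^{\gamma}$ messages and $O(b+\ln n)$ rounds suffice for any fixed $\gamma>0$.

## 1 Introduction

We study the dissemination of a $b$-bit rumor from one process to all $n$ processes of a complete network, when processes call random partners and never learn who is at the other end of the line. Algorithms of this kind go back to Demers et al. [2]. Since the work of Karp et al. [3], it has been customary to charge them for the messages they send but not for the calls they place.

**The generalized random phone call model.** Mercier, Hayez and Matos [1] made both calling and answering optional. In their *regular pull algorithm*, only uninformed processes call. With one call per round, it informs everyone in $O(\ln n)$ rounds using $n-1$ messages of $b$ bits.

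They argue that this is optimal in two ways: every algorithm needs $n-1$ messages, and every algorithm needs $\Omega(nb)$ bits when $b\in\omega(\ln\ln n)$. The second bound is taken from Fraigniaud and Giakkoupis [4], in whose model every process calls in every round.

**Missed calls.** Once calling is optional, an unanswered call carries information. One bit is easy to spread this way. The source starts calling if its bit is 1, every process that has been called starts calling too, and a process that hears nothing for $O(\ln n)$ rounds outputs 0. Repeating this spreads $b$ bits in $O(b\ln n)$ rounds. We ask how fast missed calls can spread a whole rumor.

The two obvious improvements fail. Overlapping the $b$ epidemics does not work, because a process cannot tell which epidemic a call belongs to. Alternatively, the source can encode the rumor in the fraction of processes that call. But with one call per round, watching a fixed fraction for $O(\ln n)$ rounds reveals only $O(\ln\ln n)$ of its bits. Nevertheless, we show that $\Theta(\ln n)$ bits can be spread in the same asymptotic time as one.

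### 1.1 Our contributions

**Silent algorithms.** Rounds are synchronous and numbered from a common start. The parameters $n$, $b\ge1$ and $1\le f\le n$ are known to all. One process, the *source*, holds the rumor. Local computation is free, and there are no failures until Section 6.

In each round, each process places between $0$ and $f$ calls. As in [1], the targets are independent and uniform among all $n$ processes. A call may carry one *message*, that is, a nonempty bit string, in each direction. Calls are anonymous: in a round, a process observes only the number of calls it receives and the messages sent to it.

An algorithm *disseminates* the rumor if, whatever the rumor is, every process outputs it after the last round. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$, for any chosen constant $c>0$ and all large $n$.

An algorithm is *silent* if it never sends a message. In the terms of [1], it has fan-in $f$, never pushes, and never answers a pull request.

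**Optimal dissemination without messages.** The optimal round complexity of silent dissemination is
$$\Theta\!\left(\frac{b+\ln n}{\ln (f+1)}\right)$$
(Theorems 3.7 and 3.8). A rumor of $O(\ln n)$ bits thus spreads silently in $O(\log_{f+1}n)$ rounds, which is the order required even when messages are unrestricted [1].

The result also has content when calls are not free. Replace each missed call by a one-bit push. Then anonymous push gossip with one-bit messages, in which a process receives everything sent to it, broadcasts $b$ bits in $O(b+\ln n)$ rounds.

In the algorithm, each process decides whether to call from the number of calls it has just received. The total number of calls then approximately follows an iterated map of an interval, and we choose this map to be chaotic. The source sets the initial number of calls exactly, and the iteration brings its low-order digits, one after the other, to a scale that every process can observe. Processes sometimes misread what they observe, so the source picks an orbit that spells a word of an error-correcting code.

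**The leading constant for large fan-in.** If $\ln f\in\omega(\ln\ln n)$ and $b\le n$, the optimal number of rounds of a silent algorithm is
$$(1+o(1))\,\frac{\log_2 n+2b}{\log_2 f}\pm O(1)$$
(Corollary 4.2). This uses a second algorithm, in which w.h.p. the total number of calls has no fluctuations at all.

**The range in which pulling is bit-optimal.** Let $f\in O(1)$ and allow $O(\ln n)$ rounds. If $b\in O(\ln n)$, no bits are needed. If $b\in\omega(\ln n)$, then $(1-o(1))nb$ bits are needed, so the regular pull algorithm is optimal including its constant (Corollary 5.2).

The bound of $n-1$ messages in [1] is correct if a process counts as informed only when it is handed a copy of the rumor. If it counts as informed when it can output the rumor, then neither that bound nor the $\Omega(nb)$ bound holds in the generalized model for $b\in O(\ln n)$. Our results do not affect the theorem of [4] in its own model.

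**Failures and limitations.** If calls fail independently with a known constant probability $\delta<1$, then $n^\gamma$ messages and $O(b+\ln n)$ rounds suffice for any fixed $\gamma>0$ (Theorem 6.1). Unlike the algorithms of [1], ours come with no guarantee against adversarial crashes. The constants in Sections 3 and 6 are also very large. We regard these results as determining the limits of the model rather than as practical protocols.

Section 2 reviews related work. Section 3 determines the round complexity of silent dissemination, and Section 4 its leading constant for large fan-in. Section 5 treats bit complexity and Section 6 failed calls.

## 2 Related work

When every process calls in every round, Fraigniaud and Giakkoupis [4] disseminate a rumor in $O(\ln n)$ rounds with $O(n(b+\ln\ln n\ln b))$ bits. With direct addressing, Haeupler and Malkhi [5] use $O(\ln\ln n)$ rounds and $O(nb)$ bits for $b\in\Omega(\ln n)$. Network coding spreads $k$ pieces in $O(k+\ln n)$ rounds [6, 7], but every packet needs a header describing its content.

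Several papers study anonymous systems whose messages are too short to hold a header. Feinerman, Haeupler and Korman [8] broadcast one bit by noisy one-bit pushes. They require the pattern of calls to be independent of that bit, which excludes the channel studied here. Amir et al. [9] study population protocols with constant-size messages, and Blanc, Di Luna and Viglietta [10] study adversarial dynamic networks in which agents count one-bit messages. The broadcast primitives of both papers spend one epidemic or flood per bit.

Signals without content have also been studied on fixed graphs. There, beeps can be pipelined to broadcast $b$ bits in $O(D+b)$ rounds on an undirected graph of diameter $D$ [11], and empty pulses support general computation if the graph is 2-edge-connected [12]. Both methods rely on having the same neighbors over time. We know of no earlier $O(b+\ln n)$ bound with fresh anonymous partners and messages of constant size.

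We borrow several ideas.

- Sending data as the symbolic itinerary of a chaotic system is due to Hayes, Grebogi and Ott [13]. In our setting the receivers themselves form that system.
- The interval-covering argument of Lemma 3.4 is classical [14].
- Storing an integer as the size of a subpopulation is standard in population protocols [15], where Dudek and Kosowski [16] also used nonlinear dynamics to disseminate a bit.
- The rate $\frac12\log_2 f$ is the leading term of the capacity of the Poisson channel with peak intensity $f$ [17]. Our lower bound derives it from Shtarkov's maximum-likelihood sum [18].

## 3 Silent dissemination takes $\Theta((b+\ln n)/\ln(f+1))$ rounds

We use two standard inequalities [19]. If $Y$ is binomial with mean $\lambda\le\mu$, and $0\le d\le\mu$, then
$$\mathbb P(|Y-\lambda|\ge d)\le 2e^{-d^2/(3\mu)}.\tag{1}$$
By the Efron–Stein inequality, if a function of $N$ independent variables changes by at most $\Delta$ whenever one variable changes, then its variance is at most $N\Delta^2/2$.

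Both of our algorithms turn numbers of calls into symbols in the same way.

**Definition 3.1.** Let $q,h\ge2$ be integers, and let $a=8qh$ and $[q]=\{0,\dots,q-1\}$. For $j\in[q]$, let
$$z_j=2qh+(4j+2)h,\qquad C_j=[z_j-2h,\;z_j+2h),\qquad I_j=[n(z_j-h),\;n(z_j+h)].$$
The *cells* $C_j$ partition $[a/4,3a/4)$, and every $I_j$ is contained in $J=[na/4,\,3na/4]$. A process that receives $y$ calls *reads* the symbol $j$ if $y\in C_j$. If $y$ is in no cell, it reads $0$.

In this section we fix a constant $\eta\in(0,1/3]$ and take
$$q\ge16,\qquad h=q^4,\qquad a=8q^5\le n^{\eta/8}.$$
Only $\eta=1/3$ is needed before Section 6. We also use the following quantities.

- $S=a^\ell$ is the largest power of $a$ not exceeding $n^\eta$, so $S>n^\eta/a$.
- $R$ is the least integer with $a^RS\ge8an$, so $a^RS<8a^2n$.
- $L=\lfloor\frac\eta8\log_an\rfloor\ge1$.

A *step* consists of $\lceil a/f\rceil$ rounds, which is enough for a process to place $a$ calls. A *rule* is a function $g:\mathbb N\to\{0,a\}$ with $g(0)=0$. A process applies it by placing $g(y)$ calls in a step if it received $y$ calls in the previous step. For integers $N\ge0$, let
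$$\Phi_g(N)=n\,\mathbb E\big[g(\mathrm{Bin}(N,1/n))\big],$$
and extend $\Phi_g$ to $[0,\infty)$ by linear interpolation.

**Lemma 3.2.** *The map $\Phi_g$ is $a$-Lipschitz and $\Phi_g(0)=0$. If a step has $N$ calls and all processes apply $g$, then the number of calls in the next step has mean $\Phi_g(N)$ and variance at most $2a^2N$.*

*Proof.* The number of calls in the next step is $\sum_v g(Y_v)$, where $Y_v\sim\mathrm{Bin}(N,1/n)$ counts the calls received by $v$. This gives the mean. Adding one call changes the sum by at most $a$, which gives the Lipschitz bound. Changing the target of one call changes the sum by at most $2a$, so the Efron–Stein inequality gives the variance. ∎

**Lemma 3.3.** *Let $N$ be an integer at distance at most $n$ from $I_j$, and let $Y\sim\mathrm{Bin}(N,1/n)$. With probability at least $1-q^{-16}$ we have $|Y-N/n|<h/2$, and in that case $Y\in C_j$.*

*Proof.* We have $N/n\le z_j+h+1\le6qh$. By Eq. (1), the probability of a deviation of at least $h/2$ is at most $2e^{-h/(72q)}=2e^{-q^3/72}$. This is at most $q^{-16}$ for $q\ge16$. If the deviation is smaller, then $|Y-z_j|<h+1+h/2\le2h$. ∎

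We use two rules. The *growth rule* $g_0$ places $a$ calls if $y\ge1$. The *reading rule* $g_1$ places $a$ calls if $y$ is in the upper half of a cell, that is, if $y\in[z_j,z_j+2h)$ for some $j$. In all other cases the rules place no call. Write $\Phi_0$ and $\Phi_1$ for their maps.

The *orbit* of a real number $x_0\ge0$ is defined by
$$x_{t+1}=\Phi_0(x_t)\ \text{ for } t<R,\qquad x_{t+1}=\Phi_1(x_t)\ \text{ for } t\ge R.$$
We first show that an orbit can spell any word.

**Lemma 3.4.** *For every $(w_0,\dots,w_{L-1})\in[q]^L$, there is an $x_0\in[0,S]$ whose orbit satisfies $x_{R+i}\in I_{w_i}$ for all $0\le i<L$.*

*Proof.* Apply Lemma 3.3 at the two endpoints of $I_j$. With probability at least $1-q^{-16}$, the count $Y$ is in the lower half of $C_j$ at the left endpoint, and in the upper half at the right endpoint. Hence
$$\Phi_1(n(z_j-h))\le na/4\qquad\text{and}\qquad\Phi_1(n(z_j+h))\ge3na/4.$$
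By continuity,
$$\Phi_1(I_j)\supseteq J\qquad\text{for every } j\in[q].\tag{2}$$

Next let $x=k+\theta>0$, with $k$ an integer and $0\le\theta<1$. Then
$$\Phi_0(x)=an\Big(1-\big(1-\tfrac1n\big)^k\big(1-\tfrac\theta n\big)\Big)\ge an\big(1-e^{-x/n}\big)\ge\frac{ax}{1+x/n}.$$
Thus $1/\Phi_0(x)\le 1/(ax)+1/(an)$. Iterating this $R$ times from $S$ gives
$$\frac1{\Phi_0^R(S)}\le\frac1{a^RS}+\frac1{(a-1)n}\le\frac1{an}\Big(\frac18+\frac a{a-1}\Big)\le\frac4{3an}.$$
Since $\Phi_0^R(0)=0$, continuity gives
$$\Phi_0^R([0,S])\supseteq J.\tag{3}$$

Now choose any $x_{R+L-1}\in I_{w_{L-1}}$ and work backwards. By Eq. (2), each $x_{R+i+1}\in J$ has a preimage $x_{R+i}\in I_{w_i}$. By Eq. (3), $x_R$ has a preimage $x_0\in[0,S]$ under $\Phi_0^R$. ∎

We fix one such $x_0$ for each word. Random fluctuations are amplified along with the digits of $x_0$. The next lemma shows that they are unlikely to matter before all $L$ symbols have been displayed. Its hypotheses leave some room that we use in Section 6.

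**Lemma 3.5.** *Let $(x_t)$ be an orbit. Let $N_0,N_1,\dots$ be nonnegative random integers with $\mathbb E N_0\le S$ and $\mathbb E|N_0-x_0|\le\sqrt S$. Suppose that, given $N_0,\dots,N_t$, the variable $N_{t+1}$ has variance at most $3a^2N_t$, and has mean $\Phi_0(N_t)$ if $t<R$ and $\Phi_1(N_t)$ otherwise. Then*
$$\mathbb P\big(|N_t-x_t|>n\text{ for some }t<R+L\big)\le32\,n^{-3\eta/16}.$$

*Proof.* Lemma 3.2 gives $\Phi_g(x)\le ax$, so $\mathbb EN_t\le a^tS$. Let $e_t=\mathbb E|N_t-x_t|$. By the Lipschitz bound, the variance bound and Jensen's inequality,
$$e_{t+1}\le ae_t+\mathbb E\sqrt{3a^2N_t}\le ae_t+a\sqrt{3a^tS}.$$
Dividing by $a^{t+1}$ and summing, we obtain
$$a^{-t}e_t\le\sqrt S\Big(1+\frac{\sqrt3}{1-a^{-1/2}}\Big)\le3\sqrt S.$$
By Markov's inequality, the probability in the statement is at most
$$\frac1n\sum_{t<R+L}e_t\le\frac{4a^{R+L-1}\sqrt S}{n}\le\frac{32a^{L+1}}{\sqrt S}\le32a^{L+3/2}n^{-\eta/2}.$$
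The lemma follows from $a^L\le n^{\eta/8}$ and $a^{3/2}\le n^{3\eta/16}$. ∎

It remains to set the initial condition. The source can do so exactly, because a small number of calls rarely collide.

**Lemma 3.6.** *Suppose that the source knows an integer $K\in[0,S]$. There is a silent procedure of $\ell+1$ steps whose last step has exactly $K$ calls, except on an event of probability at most $n^{-1/3}$ that is determined by the earlier steps.*

*Proof.* Write $K=\sum_{i=0}^\ell d_ia^{\ell-i}$ with $0\le d_i<a$. In step $i$, the source places $d_i$ calls. For $i\ge1$, every other process that was called in step $i-1$ places $a$ calls.

Suppose that in each earlier step the calls reached distinct processes other than the source. Then step $i$ has $K_i=aK_{i-1}+d_i=\lfloor K/a^{\ell-i}\rfloor\le a^i$ calls, where $K_{-1}=0$. The probability that the supposition fails in some step $i<\ell$ is at most
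$$\sum_{i<\ell}\frac{K_i^2/2+K_i}{n}\le\sum_{i<\ell}\frac{2a^{2i}}n\le\frac{S^2}n\le n^{-1/3}.\qquad∎$$

**The itinerary algorithm.** Let
$$m=\Big\lceil\frac{4b}{L\log_2q}\Big\rceil+\Big\lceil\frac{128(c+2)}\eta\Big\rceil,\qquad M=mL.$$
A Hamming ball of radius $M/2$ in $[q]^M$ has at most $2^Mq^{M/2}\le q^{3M/4}$ elements. A greedy choice therefore gives a code with at least $q^{M/4}\ge2^b$ words and minimum distance greater than $M/2$.

The source encodes the rumor with this code and cuts the codeword into $m$ words of length $L$. For each word in turn, the processes run the following *block*.

1. The source finds the $x_0$ of Lemma 3.4, and the processes run Lemma 3.6 with $K=\lfloor x_0\rfloor$. The last step of that procedure is called step $0$ of the block.
2. In steps $1,\dots,R$, all processes, including the source, apply the growth rule.
3. In steps $R+1,\dots,R+L-1$, all processes apply the reading rule.
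4. Every process records the symbols it reads in steps $R,\dots,R+L-1$.

After the last block, every process outputs the rumor whose codeword is nearest to its $M$ recorded symbols.

**Theorem 3.7.** *For all $b\ge1$ and $1\le f\le n$, the itinerary algorithm with a suitable $q$ disseminates a $b$-bit rumor w.h.p. in $O\big((b+\ln n)/\ln(f+1)\big)$ rounds and sends no message.*

*Proof.* Let $N_t$ be the number of calls in step $t$ of a block. Say that the block *derails* if $|N_t-x_t|>n$ for some $t<R+L$. Outside the bad event of Lemma 3.6 we have $N_0=\lfloor x_0\rfloor$, and Lemma 3.2 shows that Lemma 3.5 applies. For large $n$, a block therefore derails with probability at most
$$n^{-1/3}+32n^{-3\eta/16}\le n^{-\eta/8}.$$
Blocks are independent. Hence the probability that at least $m/8$ of them derail is at most $2^mn^{-\eta m/64}\le n^{-\eta m/128}$.

Fix a process $v$. Consider a position of the codeword, with symbol $j$. Call it *bad* if the number of calls in its step is within distance $n$ of $I_j$ and yet $v$ does not read $j$. By Lemma 3.3, a position is bad with probability at most $q^{-16}$, conditionally on all earlier steps. Thus any $k$ given positions are all bad with probability at most $q^{-16k}$. The probability that at least $M/8$ positions are bad is then at most $2^Mq^{-2M}\le q^{-M}$.

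Since $a\le q^6$, we have $q^{12L}\ge a^{L+1}>n^{\eta/8}$, and so $q^{-M}\le n^{-\eta m/96}$.

Every symbol that $v$ misreads lies in a derailed block or at a bad position. Outside the two events above, $v$ misreads fewer than $M/4$ symbols and decodes correctly. By a union bound over $v$, the algorithm fails with probability at most
$$n^{-\eta m/128}+n^{1-\eta m/96}\le n^{-c}.$$

We now count rounds. A block has $\ell+R+L$ steps. We have $\ell+R\le\log_an+3$ and $\log_an\le16L/\eta$, so a block has $O(L)$ steps. The total number of steps is
$$O(mL)=O\Big(\frac b{\ln q}+L\Big)=O\Big(\frac{b+\ln n}{\ln q}\Big).$$
Take $\eta=1/3$. Let $q$ be the largest integer with $8q^5\le\min(f,n^{1/24})$ if this integer is at least $16$, and let $q=16$ otherwise. For large $n$ we then have $a\le n^{\eta/8}$, a step takes $O(1)$ rounds, and $\ln q\in\Omega(\ln(f+1))$. ∎

We now prove a matching lower bound. It shows that the time for the rumor to reach a process and the time for that process to read it must be added.

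**Theorem 3.8.** *There is an absolute constant $\kappa\ge2$ such that the following holds for $n\ge8$ and $1\le f\le n$. If a silent algorithm disseminates a $b$-bit rumor in $T$ rounds with probability at least $3/4$, then*
$$T\ge\Big\lfloor\log_{f+1}\frac n8\Big\rfloor+\frac{b-1}{\log_2(\kappa\sqrt f)}.$$
*Moreover $T\ge1$, and hence $T\in\Omega\big((b+\ln n)/\ln(f+1)\big)$.*

*Proof.* Let the rumor be uniformly random, and fix a process $v$ other than the source. Draw in advance $f$ targets for every process and round. A process that places $k$ calls uses the first $k$ of them.

Let $A_0$ contain only the source. Let $A_t$ consist of $A_{t-1}$ and all the targets drawn for its members in round $t$. For fixed targets and fixed coins of the processes, what a process outside $A_t$ observes up to round $t$ does not depend on the rumor. This follows by induction, since only processes outside $A_{t-1}$ can call it in round $t$.

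Let $t_0=\lfloor\log_{f+1}(n/8)\rfloor$. We have $|A_{t_0}|\le(f+1)^{t_0}\le n/8$, so by symmetry $\mathbb P(v\in A_{t_0})\le1/8$. If $T\le t_0$, then $v$ is correct with probability at most $1/8+2^{-b}<3/4$. Hence $T>t_0\ge0$.

Define
$$p(y)=\max_{0\le N\le fn}\mathbb P\big(\mathrm{Bin}(N,1/n)=y\big),\qquad Z=\sum_{y\ge0}p(y).$$
Fix the coins and the targets of the first $t_0$ rounds, in any way such that $v\notin A_{t_0}$. The output of $v$ is now a function of the numbers $y_{t_0+1},\dots,y_T$ of calls that it receives later.

Given the rumor and the whole past, each of these numbers is distributed as $\mathrm{Bin}(N,1/n)$ for some $N\le fn$. So, under every rumor, a given sequence has probability at most $\prod_tp(y_t)$. Each sequence gives the correct output for at most one rumor. Therefore $v$ is correct with conditional probability at most $2^{-b}Z^{T-t_0}$. It follows that $3/4\le1/8+2^{-b}Z^{T-t_0}$, and so
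$$Z^{T-t_0}\ge2^{b-1}.$$

It remains to show that $Z\le\kappa\sqrt f$. Let $\lambda=N/n\le f$. For $1\le y\le6f$, we have $y\le 6n$, and Stirling's bound gives
$$\mathbb P\big(\mathrm{Bin}(N,1/n)=y\big)\le\frac{\lambda^ye^{-\lambda}}{y!}\Big(1-\frac1n\Big)^{-y}\le\frac{y^ye^{-y}}{y!}\,4^6\le\frac{4^6}{\sqrt{2\pi y}}.$$
For $y>6f$, the same probability is at most $\lambda^y/y!\le(ef/y)^y\le2^{-y}$. Summing over $y$, with $p(0)=1$, gives $Z\in O(\sqrt f)$. ∎

## 4 With a large fan-in, a round carries $\frac12\log_2f$ bits

The itinerary algorithm restarts after every block because fluctuations accumulate. When $f$ is large, we can avoid them altogether. With high probability all processes fall in the same cell. If their response is affine on that cell, then the next total number of calls depends only on the current total, and not on who received the calls. A single extra call by the source then survives among the $\Theta(nf)$ others, so the source can insert new digits while the earlier ones are being read.

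**The sawtooth algorithm.** We use Definition 3.1 with new parameters:
$$\Lambda=\lceil3(c+3)\ln n\rceil,\qquad q=\Big\lfloor\sqrt{f/(144\Lambda)}\Big\rfloor,\qquad h=18q\Lambda,\qquad D=12q^2.$$
Then $a=8qh=12\Lambda D\le f$.

The source writes the rumor as a word $w_1\dots w_M$ over $[q]$, where $M=\lceil b/\log_2q\rceil$. It sets $K_M=nz_{w_M}$. For $t=M-1,\dots,1$, it defines integers $k_t$, $u_t$ and $K_t$ by
$$K_{t+1}-\frac{na}2=2qk_t+u_t,\qquad0\le u_t<2q,\qquad K_t=nz_{w_t}+k_t.\tag{4}$$
Let $d_0,\dots,d_\ell$ be the base-$D$ digits of $K_1$, most significant first. We pad with leading zeros so that $\ell=\lfloor\log_D(3na/4)\rfloor$, a value known to all processes.

1. *Loading rounds $0,\dots,\ell$.* In loading round $i$, a process that received $y$ calls in the previous round places $Dy$ calls, where $y=0$ for $i=0$. The source places $d_i$ additional calls. The last loading round is also reading round $1$.
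2. *Reading rounds $1,\dots,M$.* A process that receives $y\in C_j$ calls in reading round $t$ records $j$. If $t<M$, it places $2q(y-z_j)+a/2$ calls in the next round, and the source places $u_t$ additional calls.

A process whose instruction is undefined, or exceeds $a$ calls, places no call. At the end, each process outputs the rumor given by its recorded word.

**Theorem 4.1.** *Let $\ln^3n\le f\le n$ and $b\le n$. The sawtooth algorithm is silent and disseminates a $b$-bit rumor w.h.p. in at most*
$$\frac{\log_2n+2b}{\log_2f-\log_2\ln n-O(1)}+3$$
*rounds.*

*Proof.* For large $n$ we have $q^2\ge f/(576\Lambda)\ge9\Lambda$.

We first check that $K_t\in I_{w_t}$ for every $t$. This is clear for $t=M$. If $K_{t+1}\in J$, then $|K_{t+1}-na/2|\le na/4=2q\cdot nh$. Hence $|k_t|\le nh$, and $K_t\in I_{w_t}\subseteq J$. In particular $K_1\le3na/4=9\Lambda Dn$, so $\ell+1$ digits are enough.

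The *plan* is that loading round $i$ has $\lfloor K_1/D^{\ell-i}\rfloor$ calls and reading round $t$ has $K_t$ calls. Loading round $0$ follows the plan. We show that, if a round follows the plan, the next one is very likely to follow it too.

Consider a loading round $i<\ell$ that follows the plan. It has at most $K_1/D\le9\Lambda n$ calls. By Eq. (1) with $\mu=9\Lambda$ and $d=3\Lambda$, a given process receives $12\Lambda$ or more calls with probability at most $2e^{-\Lambda/3}$. If no process does, every instruction is at most $D(12\Lambda-1)+D-1<a$. The next round then has exactly $D\lfloor K_1/D^{\ell-i}\rfloor+d_{i+1}$ calls, as planned.

Consider a reading round $t$ with $K_t$ calls. Since $|K_t/n-z_{w_t}|\le h$, a process falls outside $C_{w_t}$ only if its count deviates from the mean by at least $h$. By Eq. (1) with $\mu=6qh$, this has probability at most $2e^{-h/(18q)}=2e^{-\Lambda}$.

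If no process falls outside $C_{w_t}$, all of them record $w_t$. For $y\in C_j$, the number $2q(y-z_j)+a/2$ lies in $[0,a-2q]$, so every instruction is feasible, including that of the source. For $t<M$, Eq. (4) shows that the number of calls in the next round is exactly
$$2q(K_t-nz_{w_t})+\frac{na}2+u_t=K_{t+1}.$$

The number of rounds is
$$\ell+M\le\log_D(9\Lambda n)+1+\frac b{\log_2q}+1\le\frac{\log_2n+2b}{\log_2(q^2)}+3.$$
This gives the stated bound, and it is at most $n$ for large $n$. By a union bound over processes and rounds, the failure probability is at most $2n^2e^{-\Lambda/3}\le n^{-c}$. ∎

**Corollary 4.2.** *If $f\le n$, $\ln f\in\omega(\ln\ln n)$ and $b\le n$, then the optimal number of rounds for silent dissemination w.h.p. is*
$$(1+o(1))\,\frac{\log_2n+2b}{\log_2f}\pm O(1).$$

*Proof.* The upper bound is Theorem 4.1. The lower bound is Theorem 3.8, since $\log_2(\kappa\sqrt f)=(\frac12+o(1))\log_2f$. ∎

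We do not know the leading constant when $f$ is constant or polylogarithmic in $n$.

## 5 The regular pull algorithm is bit-optimal for superlogarithmic rumors

We now allow messages. Besides their content, a process can learn from its numbers of calls and from the lengths of its messages. The next theorem bounds what these two channels can save.

**Theorem 5.1.** *Let $f\in O(1)$. Suppose that an algorithm disseminates a $b$-bit rumor in $T\ge1$ rounds with probability at least $1-\varepsilon$. On a uniformly random rumor, the expected total length of its messages is at least*
$$(n-1)\Big((1-\varepsilon)b-O\big(T\ln(2+b/T)\big)\Big).$$

*Proof.* Fix a process $v$ other than the source, and let $\beta$ be the expected number of message bits that it receives. It suffices to bound $\beta$ from below, and we may assume $\beta\le b$.

Let $X$ be the rumor and $W$ the coins of all processes. The *view* $V$ of $v$ lists, for each round $t$, the number $Y_t$ of calls that $v$ receives. It also lists the possibly empty string that $v$ obtains on each of its incoming and outgoing calls. The output of $v$ is a function of $V$ and $W$, so Fano's inequality gives
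$$H(V\mid W)\ge I(X;V\mid W)\ge(1-\varepsilon)b-1.$$

For $\theta>0$, let $G_\theta(k)=\theta^k/(1+\theta)^{k+1}$ be the geometric distribution on $\{0,1,\dots\}$ with mean $\theta$. It satisfies
$$-\log_2G_\theta(k)\le\log_2(1+\theta)+2k/\theta.$$
Given $W$, define a distribution $Q$ on views, round by round. The number of outgoing calls is determined by $W$ and the earlier part of the view. Draw $Y_t$ from $G_f$. For each call, draw a length from $G_\theta$ and then a uniform string of that length.

We have $H(V\mid W)\le\mathbb E[-\log_2Q(V)]$. Also $\mathbb EY_t\le f$, so $v$ takes part in at most $2fT$ calls in expectation. Therefore
$$H(V\mid W)\le T\big(\log_2(1+f)+2\big)+2fT\log_2(1+\theta)+\beta+\frac{2\beta}\theta.$$
Take $\theta=b/T$, so that $2\beta/\theta\le2T$. The two bounds on $H(V\mid W)$ give $\beta\ge(1-\varepsilon)b-O(T\ln(2+b/T))$. Summing over $v$ completes the proof. ∎

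**Corollary 5.2.** *Let $f\in O(1)$, and consider dissemination w.h.p. in $O(\ln n)$ rounds. If $b\in O(\ln n)$, it can be done with no message. If $b\in\omega(\ln n)$, it requires $(1-o(1))nb$ bits in expectation on a uniformly random rumor, and $(n-1)b$ bits suffice.*

*Proof.* The first claim is Theorem 3.7. If $b\in\omega(\ln n)$, then $b/T\to\infty$ and $T\ln(2+b/T)\in o(b)$, so Theorem 5.1 gives the lower bound. The regular pull algorithm with one call per round succeeds w.h.p. in $O(\ln n)$ rounds with at most $n-1$ messages of $b$ bits [1]. ∎

## 6 Handling failed calls

Suppose, as in [1], that each call fails independently with probability $\delta$. A failed call is not noticed by its target and delivers nothing in either direction. This breaks the exact counting of Lemma 3.6. However, Lemma 3.5 tolerates an initial error of $\sqrt S$, so a team of $S$ informed processes can set the initial condition in place of the source.

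**Theorem 6.1.** *Fix $0\le\delta<1$ and $\gamma>0$, and let $f=1$. Suppose that calls fail independently with probability $\delta$, and that $\delta$ is known exactly. Then a $b$-bit rumor can be disseminated w.h.p. in $O(b+\ln n)$ rounds with at most $n^\gamma$ messages, each of at most $b+O(\ln\ln n)$ bits.*

*Proof.* Use the parameters of Section 3 with $q=16$ and $\eta=\min(\gamma/2,1/3)$. Then $a$ and $S$ are powers of two.

We first recruit a team of exactly $S$ processes. The source is the first member and holds $S$ tokens. In each round, every member with $2^k>1$ tokens places a call carrying the rumor and $k$. A non-member that receives such calls accepts one of them with a one-bit reply. It joins the team and takes half of the caller's tokens.

There are never more than $S$ members. An attempt succeeds if the call does not fail and reaches a non-member that no other member is calling. Given the past, this has probability at least $(1-\delta)(1-2S/n)\ge(1-\delta)/2$.

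Each token needs $\log_2S$ successful attempts by its successive holders. By Eq. (1) and a union bound over tokens, after a fixed number $T_0\in O(\ln n)$ of rounds there are w.h.p. exactly $S$ members. This phase sends at most $2ST_0\le n^\gamma$ messages, and no message is sent afterwards.

We then run the itinerary algorithm with steps of $a'=\lceil a/(1-\delta)\rceil$ rounds. To *aim at* $r\in[0,a]$ calls, a process calls in each round of the step independently with probability $r/((1-\delta)a')$. The number of its calls that get through is $\mathrm{Bin}(a',r/a')$, which has mean $r$ and variance at most $r$.

We make two changes to each block. First, the procedure of Lemma 3.6 is replaced by a single step $0$, in which every team member computes $x_0$ and aims at $x_0/S$ calls. Second, a process applying a rule $g$ aims at $g(y)$ calls.

Let $N_t$ count the calls of step $t$ that get through. Given $N_t$ and the earlier steps, their targets are independent and uniform. The variable $N_0$ has mean $x_0\le S$ and variance at most $S$. By Lemma 3.2 and the law of total variance, $N_{t+1}$ has conditional mean $\Phi_g(N_t)$ and conditional variance at most
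$$2a^2N_t+\Phi_g(N_t)\le3a^2N_t.$$
Thus Lemma 3.5 applies, and each block derails with probability at most $n^{-\eta/8}$ for large $n$. The error analysis and the count of steps in the proof of Theorem 3.7 now apply unchanged. ∎

We leave open whether $O(b+\ln n)$ rounds can be achieved with no message at all when $\delta>0$, and whether they can be achieved with $o(n)$ messages when a constant fraction of the processes crash adversarially.
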